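# Third-Order Navier Slip Models for Rough-Wall Stokes Flow in a Two-Dimensional Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heterogeneous multiscale method for rough-wall Stokes flow replaces the rough wall by a smooth impermeable wall with Navier slip. We determine how small the resulting model error can be made, for a two-dimensional periodic channel and at a fixed distance from the wall. We construct a single smooth wall, a ripple of amplitude $O(\epsilon)$ with $O(\log^2(1/\epsilon))$ periods, on which every Lipschitz rough wall of height $\epsilon$ is represented with error $O(\epsilon^3)$ by a positive slip function independent of the boundary data. No small-scale periodicity or ergodicity is needed. We then prove that $\epsilon^3$ is the optimal worst-case order among data-independent models of thickness $O(\epsilon)$ that lie above the roughness and vary slowly on the scale $\epsilon$. If the slip may depend on the boundary datum, and the corresponding flat-wall shear is not identically zero, the same ripple gives an error smaller than every power of $\epsilon$. The slip functions are calibrated against solutions on the whole rough wall, so the results concern the macro model and not the cost of an algorithm.

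## 1. Introduction

A simulation of viscous flow along a wall with roughness of height $\epsilon\ll1$ can rarely afford a mesh that follows the wall. One therefore computes on a domain with a smooth boundary and lets a boundary condition, the *wall law*, stand in for the roughness. The usual choice is the *Navier slip* condition. It keeps the smooth wall impermeable and sets the tangential velocity equal to a positive *slip amount* times the shear.

*Homogenization* justifies this condition for periodic roughness [1, 11] and for stationary random roughness [3, 7, 9]. In the random case, Gérard-Varet [7] obtains the error $O(\epsilon^{3/2}|\log\epsilon|^{1/2})$ under a decorrelation assumption. Gérard-Varet and Masmoudi [8] examine what survives for more general irregular walls. To our knowledge, no bound better than $O(\epsilon^2)$ has been proved for a Navier law with general boundary data, even for periodic roughness and away from the wall. The obstacle is a wall-normal *transpiration velocity* of order $\epsilon^2$ [4, 13]. The higher-order laws in [4, 10] add such terms to the boundary condition, and they assume periodic roughness.

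The *heterogeneous multiscale method* (HMM) of Carney and Engquist [5] handles non-periodic walls by computing a variable slip amount from micro problems. Ström, Tornberg and Öktem [15] accelerate it by learning the Riesz representors of these problems. They argue that a learned solver of modest accuracy suffices, because the macro problem has a *model error* that exact micro solvers would not remove. They also point out that this error has not been analyzed in general.

The macro problem of [15] has two free ingredients: a smooth wall, which must lie inside the fluid, and a positive slip function. In the terminology used there, a *sequential* method fixes the slip from the geometry alone, while a *concurrent* method lets it depend on the flow. We ask how accurate the macro problem can be in each case when both ingredients are chosen as well as possible.

### 1.1. Outline and Contributions

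We work in a two-dimensional periodic channel and measure the error at a fixed distance from the wall. For the worst rough wall of height $\epsilon$, the answer is as follows.

| Macro wall, above the roughness | Slip amount | Best model error |
|---|---|---|
| flat | arbitrary, may depend on the flow | at least $c\epsilon^2$ |
| slowly varying, size $O(\epsilon)$ | slowly varying, size $O(\epsilon)$, depends only on the geometry | of exact order $\epsilon^3$ |
| slowly varying, size $O(\epsilon)$ | slowly varying, size $O(\epsilon)$, may depend on the flow | below every power of $\epsilon$, for each datum with nontrivial wall shear |

The first row is the familiar transpiration obstacle, included for comparison. The other two rows are our main results.

The upper bounds rest on a simple mechanism. On a rippled wall, a slip amount that oscillates in step with the ripple changes the mean flux near the wall without changing the mean velocity. This supplies the missing transpiration while the wall stays impermeable. Kamrin, Bazant and Stone [12] computed the effective slip of surfaces on which both height and slip fluctuate, and Ajdari [2] used a similar rectification in electro-osmosis. We have not seen the effect used to raise the order of a wall law.

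The lower bound comes from an invariant. A certain third-order coefficient of the response of a slowly varying Navier wall is, up to a small error, at least $\frac43$ times the mean cube of the slip amount, whatever the shape of the wall. An explicit rough wall has too small a coefficient.

Section 2 states the problem and the theorems. Section 3 shows that one Riesz representor determines all flows over a wall up to third order. We prove the upper bounds in Section 4 and the lower bounds in Section 5, and discuss limitations in Section 6. Four computations are deferred to the Appendix.

## 2. The Macro Problem and Its Model Error

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $e_k(x)=e^{ikx}$ and $D=-i\partial_x$. We write $\langle f\rangle$ for the mean over $\mathbb T$, and put $(f,g)=\langle f\cdot\bar g\rangle$, $\|f\|^2=(f,f)$ and $\hat f(m)=\langle fe_{-m}\rangle$. Area and arc length integrals also carry the factor $1/2\pi$. We fix $\delta\in(0,1)$. Positive constants $c,C$ depend only on $\delta$ unless stated otherwise.

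### 2.1. The Rough Channel

A *rough wall of height $\epsilon$* is a simple closed Lipschitz curve $\Gamma_\epsilon\subset\mathbb T\times[-\epsilon,\epsilon]$ that winds once around the cylinder. It may have overhangs, and no constant below depends on its Lipschitz character. Let $\Omega_\epsilon$ be the Lipschitz domain between $\Gamma_\epsilon$ and the line $y=1$.

A *datum* is a function $g\in H^{1/2}(\mathbb T;\mathbb R^2)$ with $\langle g_2\rangle=0$. The true flow has periodic pressure and solves
$$
-\Delta u_\epsilon+\nabla p_\epsilon=0,\quad \nabla\cdot u_\epsilon=0\ \text{ in }\Omega_\epsilon,\qquad u_\epsilon=0\ \text{ on }\Gamma_\epsilon,\qquad u_\epsilon=g\ \text{ on }y=1 .
$$
Let $u^0$ be the solution for the flat wall $y=0$, and let $\tau_g=\partial_yu^0_1(\cdot,0)$ be its wall shear. Note that $\langle\tau_g\rangle=\langle g_1\rangle$.

### 2.2. Macro Models

A *macro model* is a pair $(\gamma,\alpha)\in C^2(\mathbb T)\times C(\mathbb T)$ with $\gamma<\delta$, $\alpha>0$ and
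$$\Omega_0:=\{\gamma(x)<y<1\}\subset\Omega_\epsilon .$$
The positivity and the inclusion are the requirements of [15, Sections 2.3.4–2.3.5]. The macro flow $u$ solves the Stokes equations in $\Omega_0$ with periodic pressure, equals $g$ on $y=1$, and satisfies
$$
u+\alpha\,(t\cdot\partial_\nu u)\,t=0\quad\text{on }\Gamma_0=\{y=\gamma(x)\}.
$$
Here $t$ is the unit tangent and $\nu$ the outward normal. Equivalently, $u$ minimizes $\int_{\Omega_0}|\nabla u|^2+\int_{\Gamma_0}|u|^2/\alpha$ among divergence-free fields that are tangent to $\Gamma_0$ and equal $g$ on $y=1$. The *model error* for one datum, and for all data, is
$$
E(g)=\frac{\|u-u_\epsilon\|_{L^2(\mathbb T\times(\delta,1))}}{\|g\|},\qquad E=\sup_{g\ne0}E(g).
$$

A macro model should not resolve the roughness. The next definition expresses this. Its conditions on $\alpha$ have the same form as [15, Assumption 2].

**Definition 2.1.** Let $0<h\le\eta\le1$. The pair $(\gamma,\alpha)$ is *$(h,\eta)$-gentle* if
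$$
|\gamma|\le h,\qquad 0<\alpha\le h,\qquad |\gamma'|\le\eta,\qquad h|\gamma''|\le\eta,\qquad \operatorname{Lip}\alpha\le\eta .
$$

### 2.3. Main Results

**Setting 1.** Given $A\ge2$, put $\rho=A\epsilon$, $n=\lceil\log^2(1/\epsilon)\rceil$ and $N=9n$. The *rippled wall* is
$$\gamma(x)=2\epsilon+\rho\,(1+\cos Nx).$$
Let $\mathcal A$ be the set of functions $\alpha=\alpha_0+\alpha_1\cos Nx$, where $\alpha_0,\alpha_1$ are real trigonometric polynomials of degree at most $4n$ with
$$\|\alpha_0-\rho\|_\infty\le\rho/8,\qquad\|\alpha_1+\rho/2\|_\infty\le\rho/8 .$$

Every $\alpha\in\mathcal A$ satisfies $\rho/4\le\alpha\le7\rho/4$. By Bernstein's inequality, the $j$th derivatives of $\gamma$ and $\alpha$ are $O(\epsilon\log^{2j}(1/\epsilon))$ for each fixed $j$. In particular, for small $\epsilon$ the pair is $(h,\eta)$-gentle with $h=3\rho$ and $\eta=Nh$.

**Theorem 2.2.** *There is an absolute constant $A$ for which the rippled wall has the following properties.*

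1. *If $\epsilon\le\epsilon_0(\delta)$, then for every rough wall of height $\epsilon$ there is $\alpha\in\mathcal A$ with*
$$E\le C\epsilon^3 .$$
2. *If $\tau_g\not\equiv0$ and $\epsilon\le\epsilon_0(\delta,g)$, then for every rough wall of height $\epsilon$ there is $\alpha\in\mathcal A$, depending on $g$, with*
$$E(g)\le C\exp\bigl(-\tfrac\delta4\log^2(1/\epsilon)\bigr).$$

In part 2 the shear may change sign, so separation points are allowed.

**Theorem 2.3.** *Let $1/\epsilon$ be a sufficiently large integer, and let $\Gamma_\epsilon$ be the trochoid*
$$
\Gamma_\epsilon=\bigl\{\epsilon\,(\xi-\tfrac12\sin\xi,\ \tfrac12\cos\xi):\xi\in\mathbb R\bigr\}.
$$

1. *There is a datum $g_*$, independent of $\epsilon$ and with $\tau_{g_*}=2\cos x$, such that $E(g_*)\ge c\epsilon^2$ for every macro model with constant $\gamma$.*
2. *Every $(h,\eta)$-gentle macro model with $h\ge\epsilon$ satisfies*
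$$E\ \ge\ c\,\bigl(\epsilon^3+\langle\alpha^3\rangle\bigr)-C\sqrt\eta\,h^3 .$$

If $h\le M\epsilon$ and $\eta$ is below a constant depending only on $M$ and $\delta$, part 2 gives $E\ge c\epsilon^3/2$. Thus Theorem 2.2(1) is sharp, even among models that oscillate on a scale only a large constant times $\epsilon$.

## 3. Riesz Representors on a Thin Layer

We treat the true problem and the macro problem together. A *wall of thickness $h$* is either a no-slip rough wall of height $h$ or an $(h,1)$-gentle Navier wall. Throughout, $h\le\delta/4$ is small in terms of $\delta$.

### 3.1. Reduction to the Layer

Write each flow as $(\psi_y,-\psi_x)$, with a biharmonic *stream function* $\psi$ that vanishes on the wall. Let $\ell=\{y=2h\}$, and let $Y$ be the fluid region below $\ell$. Let $V$ consist of the complex functions $v\in H^2(Y)$ that vanish on the wall, together with their gradients in the no-slip case. Define the traces $Xv=(X_1v,X_2v)=(v,v_y)|_\ell$ and the forms
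$$
a_Y(u,v)=\int_Y\nabla^2u:\nabla^2\bar v+\int_{\Gamma_0}\frac{\nabla u\cdot\nabla\bar v}{\alpha},\qquad a(u,v)=a_Y(u,v)+(\Lambda(D)Xu,Xv).
$$
The wall integral is omitted in the no-slip case, and
$$
\Lambda(m)=\begin{pmatrix}2|m|^3&m^2\\ m^2&2|m|\end{pmatrix},\qquad \Sigma(m)=\begin{pmatrix}2|m|^3&0\\0&2|m|\end{pmatrix}.
$$
The nonnegative term with $\Lambda$ is the energy of the minimal extension to $y>2h$.

Put $\|v\|_a^2=a(v,v)$. Integration along vertical lines, after extension by zero in the no-slip case, gives
$$
h^{-2}\|v\|_{L^2(Y)}+h^{-1}\|\nabla v\|_{L^2(Y)}+h^{-3/2}\|X_1v\|+h^{-1/2}\bigl(\|DX_1v\|+\|X_2v\|\bigr)\le C\|v\|_a \tag{3.1}
$$
with an absolute constant. For a Navier wall, let $d=2h-\gamma$ be the depth of the layer. The Cauchy–Schwarz inequality, applied to $X_2v=v_y(x,\gamma)+\int v_{yy}\,\mathrm dy$, gives
$$
|(X_2v,\tau)|^2\le\langle(d+\alpha)|\tau|^2\rangle\,\|v\|_a^2\qquad\text{for }\tau\in L^2(\mathbb T). \tag{3.2}
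$$
For a rough wall of height $\epsilon\le h$, the same holds with $2h+\epsilon$ in place of $d+\alpha$.

For a *load* $F\in L^2(\mathbb T;\mathbb C^2)$, define the *Riesz representor* $w_F\in V$ and the operator $G$ by
$$a(w_F,v)=(F,Xv)\quad\text{for all }v\in V,\qquad GF=Xw_F .$$
The operator $G$ is self-adjoint, and (3.1) gives
$$
\|w_F\|_a\le C\bigl(h^{3/2}\|F_1\|+h^{1/2}\|F_2\|\bigr),\qquad\|G\|\le Ch,\qquad\|G_{11}\|\le Ch^3. \tag{3.3}
$$

For the stream function $\psi$ of a channel flow, set
$$F\psi=(-\psi_{yyy}-2\psi_{xxy},\ \psi_{yy})|_\ell+\Lambda(D)X\psi .$$
Integration by parts above $\ell$ in the weak formulation shows that $\psi|_Y=w_{F\psi}$. Hence $X\psi=GF\psi$.

Above the wall, write $\psi=\sum_m\phi_m(y)e_m$. For $m\neq0$, split $\phi_m=\phi_m^++\phi_m^-$ with $\phi_m^\pm\in\operatorname{span}\{e^{\pm|m|y},ye^{\pm|m|y}\}$. Let $X_m^\pm$ be the value and first derivative of $\phi_m^\pm$ at $y=2h$. Substitution gives
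$$
\widehat{F\psi}(m)=2\Sigma(m)X_m^+ . \tag{3.4}
$$
The mean $\phi_0$ is quadratic because the pressure is periodic, and $\widehat{F\psi}(0)=(0,\phi_0'')$.

Let $\sigma=\delta/4$, $W=e^{-\sigma|D|}$ and $|\theta|_\delta=\|\nabla\theta\|_{L^2(\mathbb T\times(\delta,1))}$.

**Lemma 3.1.** *The flow with datum $g$ over a wall of thickness $h$ satisfies $\|W^{-1}F\psi\|\le C\|g\|$. If $\theta$ is the difference of the stream functions for two such walls and the same datum, then*
$$
\|F\theta\|+|\widehat{X\theta}(1)|+|\widehat{X\theta}(2)|\le C|\theta|_\delta,\qquad|\theta|_\delta\le C\|WX\theta\| .
$$

*Proof.* See Section 7.1. ∎

### 3.2. One Representor Determines the Others

Let $w=w_{(0,1)}$ be the representor of the mean horizontal velocity on $\ell$. It is real, and it describes the flow under unit shear. Its traces
$$(\kappa,\beta)=Xw$$
are the flux below $\ell$ and the velocity on $\ell$. Multiplying $w$ by slowly varying functions is the standard two-scale ansatz, see for instance [10]. The next lemma controls this ansatz with no assumption on the structure of the wall.

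**Lemma 3.2.** *Let $k,l\in\mathbb Z$ and $K=1+|k|+|l|$. With absolute constants,*
$$
\|e_kw-w_{(0,e_k)}\|_a\le C(1+|k|)^2h^{3/2}, \tag{3.5}
$$
$$
(G_{12}e_k,e_l)=\hat\kappa(l-k)+O(K^2h^3), \tag{3.6}
$$
$$
(G_{22}e_k,e_l)=\hat\beta(l-k)-\sum_m\bigl(|m+k|+|m-l|-|m|-|m+k-l|\bigr)\hat\beta(m)\overline{\hat\beta(m+k-l)}+O(K^4h^3). \tag{3.7}
$$

*Proof.* See Section 7.2. ∎

The weight in (3.7) vanishes when $|m|\ge|k|+|l|$. The small-scale oscillations of $\beta$ therefore drop out.

**Proposition 3.3.** *Suppose that two walls of thickness $h$ have the same coefficients $\hat\kappa(m)$ and $\hat\beta(m)$ for $|m|\le n$. Then, for every datum $g$, the difference $\theta$ of their stream functions satisfies*
$$|\theta|_\delta\le C\bigl(h^3+he^{-\sigma n/4}\bigr)\|g\| .$$

*Proof.* Let $G,G'$ belong to the two walls. If $|k|+|l|\le n/2$, the explicit terms in (3.6) and (3.7) agree. Together with (3.3) and self-adjointness, this shows that the $(k,l)$ Fourier block of $G-G'$ is $O(K^4h^3)$. Every other block is $O(h)$. Summing with the weights $e^{-\sigma(|k|+|l|)}$ gives
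$$\|W(G-G')W\|\le C(h^3+he^{-\sigma n/4}).$$
If $\psi$ belongs to the first wall, then $X\theta=(G-G')F\psi+G'F\theta$. By Lemma 3.1,
$$\|WX\theta\|\le C(h^3+he^{-\sigma n/4})\|g\|+Ch\|WX\theta\| .$$
Absorb the last term and apply Lemma 3.1 once more. ∎

## 4. Calibrating the Rippled Wall

By Proposition 3.3, it is enough to match the low modes of two functions. We first estimate these functions for both kinds of wall.

### 4.1. Two Trace Estimates

We measure pairs of functions in the scaled norm $|Z|_h=h^{-2}\|Z_1\|+h^{-1}\|Z_2\|$. By (3.1), $|Xv|_h\le Ch^{-1/2}\|v\|_a$, and in particular $|Xw|_h\le C$.

**Lemma 4.1.** *For an $(h,\eta)$-gentle wall,*
$$\bigl|Xw-(\tfrac12d^2+\alpha d,\ d+\alpha)\bigr|_h\le C\sqrt\eta .$$

*Proof.* See Section 7.3. ∎

When $d$ is constant, the two components determine each other at this order. When $d$ oscillates, the product $\alpha d$ gives independent control of the mean flux.

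For the rest of this section we use Setting 1, with $h=3\rho$ and $\eta=Nh$. Superscripts $\epsilon$ and $\alpha$ refer to the rough wall and the rippled wall. Let $P_j$ be the projection onto the frequencies $|m|\le j$. Let $\mathcal F_j$ be the Fejér operator, with multiplier $(1-|m|/j)_+$, and put $\Pi=2\mathcal F_{4n}-\mathcal F_{2n}$. The multiplier of $\Pi$ is $1$ for $|m|\le2n$ and $0$ for $|m|\ge4n$.

**Lemma 4.2.** *There is an absolute constant $C_0$ such that, for $\epsilon\le\epsilon_0(A)$ and every rough wall of height $\epsilon$,*
$$\|\Pi\kappa^\epsilon-2h^2\|_\infty\le C_0h\sqrt{h\epsilon},\qquad\|\Pi\beta^\epsilon-2h\|_\infty\le C_0\sqrt{h\epsilon}.$$

*Proof.* Let $\chi$ have frequencies in $[0,4n)$ and $\|\chi\|=1$. Put $U=\frac12(y-\epsilon)_+^2\in V$. By (3.2) and direct computation,
$$
\|w_{(0,\chi)}\|_a^2\le2h+\epsilon,\qquad a(w_{(0,\chi)},\chi U)=2h-\epsilon,\qquad\|\chi U\|_a^2\le2h-\epsilon+Cnh^2 .
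$$
Hence $\|w_{(0,\chi)}-\chi U\|_a^2\le2\epsilon+Cnh^2$. By (3.5), $\|\chi w-w_{(0,\chi)}\|_a\le Cn^3h^{3/2}$. Thus $\|\chi(w-U)\|_a\le2\sqrt\epsilon$ for small $\epsilon$, and (3.1) gives
$$
\bigl|\langle|\chi|^2\kappa^\epsilon\rangle-\tfrac12(2h-\epsilon)^2\bigr|\le Ch\sqrt{h\epsilon},\qquad\bigl|\langle|\chi|^2\beta^\epsilon\rangle-(2h-\epsilon)\bigr|\le C\sqrt{h\epsilon},
$$
with absolute constants. For $j\le4n$, every translate of the Fejér kernel $j^{-1}|e_0+\dots+e_{j-1}|^2$ has the form $|\chi|^2$. Since $\epsilon\le\sqrt{h\epsilon}$, the lemma follows. ∎

### 4.2. A Fixed Point Argument

One statement will serve for both parts of Theorem 2.2.

**Lemma 4.3.** *There is an absolute choice of $A$ with the following property. Let $\tau\not\equiv0$ be real with $|\hat\tau(m)|\le C_1e^{-|m|/2}$. Let $\Phi:\mathcal A\to L^2(\mathbb T;\mathbb R^2)$ be continuous and satisfy*
$$\bigl|\Phi(\alpha)-\tau\,(Xw^\alpha-Xw^\epsilon)\bigr|_h\le C_1h\qquad\text{for all }\alpha\in\mathcal A .$$
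*If $\epsilon\le\epsilon_0(\tau,C_1)$, then $P_n\Phi(\alpha)=0$ for some $\alpha\in\mathcal A$.*

*Proof.* **Step 1: the leading part.** Put
$$Z(\alpha)=P_{4n}(\tfrac12d^2+\alpha d,\ d+\alpha)-\Pi Xw^\epsilon .$$
Here $d=d_0-\rho\cos Nx$ with $d_0=5\rho-2\epsilon$. Since $N-4n>4n$,
$$
Z_1=\tfrac12d_0^2+\tfrac14\rho^2+d_0\alpha_0-\tfrac12\rho\alpha_1-\Pi\kappa^\epsilon,\qquad Z_2=d_0+\alpha_0-\Pi\beta^\epsilon .
$$
So $(\alpha_0,\alpha_1)\mapsto Z$ is an affine bijection on pairs of real trigonometric polynomials of degree at most $4n$. Suppose that
$$\|Z_1\|_\infty\le h\sqrt{h\epsilon},\qquad\|Z_2\|_\infty\le\sqrt{h\epsilon}. \tag{4.1}$$
We have $2h=6\rho$ and $\sqrt{h\epsilon}=\rho\sqrt{3/A}$. Lemma 4.2 then gives, uniformly on $\mathbb T$ and with absolute constants,
$$
\alpha_0=\rho+O(\rho A^{-1/2}),\qquad\alpha_1=2\rho\bigl(\tfrac{25}2+\tfrac14+5-18\bigr)+O(\rho A^{-1/2})=-\tfrac12\rho+O(\rho A^{-1/2}).
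$$
Fix $A$ so large that (4.1) implies $\alpha\in\mathcal A$. In the remaining steps, constants may depend on $\tau$ and $C_1$.

**Step 2: the remainder.** Write $P_n\Phi(\alpha)=P_n(\tau Z(\alpha))+\Theta(\alpha)$. By Lemma 4.1, the function $Xw^\alpha-Xw^\epsilon-Z(\alpha)$ is a sum of two terms. The first has norm $|\cdot|_h\le C\sqrt\eta$. The second has norm $|\cdot|_h\le C$ and contains only frequencies $|m|>2n$. The decay of $\hat\tau$ therefore gives
$$|\Theta(\alpha)|_h\le C(\sqrt\eta+e^{-n/2}).$$

**Step 3: division by $\tau$.** The function $\tau$ is analytic, so its zeros are finite in number and have orders at most some $r\ge1$. A trigonometric polynomial $f$ of degree at most $n$ satisfies $|f|^2\le(2n+1)\|f\|^2$. For small $c$, the set $\{|\tau|<cn^{-r}\}$ has normalized measure at most $1/(4n+2)$, so it carries at most half of $\|f\|^2$. For large $n$ it follows that
$$\|P_{4n}(\tau f)\|\ge\|\tau f\|-Ce^{-n}\|f\|\ge cn^{-r}\|f\| .$$
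The adjoint map $Z\mapsto P_n(\tau Z)$, from real polynomials of degree at most $4n$ to those of degree at most $n$, therefore has a linear right inverse $R$ with
$$\|Rf\|_\infty\le Cn^{r+1/2}\|f\| .$$

**Step 4: the fixed point.** As $\epsilon\to0$ we have $n^{r+1/2}(\sqrt\eta+e^{-n/2})\to0$, while $\epsilon/h$ is fixed. So for small $\epsilon$, the pair $-R\Theta(\alpha)$ satisfies (4.1) for every $\alpha\in\mathcal A$. The continuous map $\alpha\mapsto Z^{-1}(-R\Theta(\alpha))$ thus sends the finite-dimensional compact convex set $\mathcal A$ into itself. By Brouwer's theorem it has a fixed point, and there $P_n\Phi(\alpha)=0$. ∎

### 4.3. Combining the Estimates

*Proof of Theorem 2.2.* The macro domain is the same for all $\alpha\in\mathcal A$, and $\alpha\ge\rho/4$. Hence $w^\alpha$ and the macro flows depend continuously on $\alpha$.

For part 1, apply Lemma 4.3 with $\tau=1$ and $\Phi(\alpha)=Xw^\alpha-Xw^\epsilon$. Proposition 3.3 then gives $E\le C(h^3+he^{-\sigma n/4})\le C\epsilon^3$.

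For part 2, take $\tau=\tau_g$, which has the required decay by Section 7.1. Let $\psi$ be the flow with datum $g$ over any wall of thickness $h$, and let $\psi^0$ be the flow over $y=0$. By Lemma 3.1 and (3.3),
$$\|F(\psi-\psi^0)\|\le C\|X(\psi-\psi^0)\|\le Ch\|g\| .$$
The function $\psi^0$ is smooth up to $y=0$, where $\psi^0=\psi^0_y=0$. So the second component of $F\psi^0$ is $\tau_g+O(h)$ in $L^2$. Consequently $F\psi=(O(1),\tau_g+O(h))$, with constants depending on $g$. Now (3.3) and (3.5) give $\|\psi-\tau_gw\|_a\le C_gh^{3/2}$, and hence
$$|X\psi-\tau_gXw|_h\le C_gh .$$
Lemma 4.3 therefore applies to $\Phi(\alpha)=X(\psi^\alpha-\psi^\epsilon)$. For the resulting $\alpha$, Lemma 3.1 gives
$$|\psi^\alpha-\psi^\epsilon|_\delta\le C\|W\Phi(\alpha)\|\le Ce^{-\sigma n}h\|g\| .\qquad∎$$

**Remark 1.** If the rough wall has period $2\pi\epsilon$, then $w^\epsilon$ solves a unit cell problem and $\Pi Xw^\epsilon$ is constant. For constant $\alpha_0,\alpha_1$, the function $w^\alpha$ has period $2\pi/N$. The fixed point argument for part 1 can then be run on constant pairs, with $R$ the identity. In this case two numbers specify the third-order model.

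## 5. Lower Bounds

A wall turns the growing part of a Fourier mode into a decaying part. We compare the determinant of this $2\times2$ reflection for the trochoid and for a gentle Navier wall.

### 5.1. Exact Flows over the Trochoid

Richardson [14] solved uniform shear flow over corrugated walls by conformal mapping. We use the same technique for modulated flows.

**Lemma 5.1.** *Let $k\in\{1,2\}$, $\lambda=\epsilon k$ and $|c_\pm|\le1$. There is a complex no-slip flow over the trochoid with stream function $\phi(y)e_k+\psi_{\rm rem}$ for $y>\epsilon/2$, where*
$$\phi(y)=(c_-y+c_-')e^{-ky}+(c_+y+c_+')e^{ky},$$
$$
2kc_-'=\bigl(1-\tfrac\lambda4\bigr)c_-+\bigl(1+\tfrac\lambda4+\tfrac{\lambda^2}4\bigr)c_+,\qquad-2kc_+'=\bigl(1-\tfrac\lambda4+\tfrac{\lambda^2}4\bigr)c_-+\bigl(1+\tfrac\lambda4\bigr)c_+ .
$$
*The remainder consists of decaying modes with frequencies $k+j/\epsilon$, $j\in\mathbb Z\setminus\{0\}$. On $y=1$ it is $O(e^{-c/\epsilon})$, together with its first two derivatives.*

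*Proof.* See Section 7.4. ∎

*Proof of Theorem 2.3(1).* Let $g_*$ be the velocity on $y=1$ of the flow $\psi^0=y\sinh y\cos x$. For $k=1$, the profiles in Lemma 5.1 are spanned by
$$
\phi_{\rm I}=(y-\tfrac\epsilon4)\sinh y+\tfrac{\epsilon^2}8\cosh y,\qquad\phi_{\rm II}=y\cosh y-(1+\tfrac{\epsilon^2}8)\sinh y .
$$
Their Cauchy data at $y=1$ are independent when $\epsilon=0$. So a real combination $\phi=(1+O(\epsilon))\phi_{\rm I}+O(\epsilon)\phi_{\rm II}$ has the same Cauchy data there as $y\sinh y$. The real part of the corresponding flow has datum $g_*+O(e^{-c/\epsilon})$ in $C^1$.

The energy estimate is uniform in $\epsilon$, because data can be extended with support in $y>1/2$. Hence the mode $m=1$ of the true stream function for $g_*$ equals $\phi/2+O(e^{-c/\epsilon})$ on $[\epsilon/2,1]$. On this interval $\phi_{\rm I}\ge y^2/2$ and $|\phi_{\rm II}|\le Cy^3$, so the mode has modulus at least $c\epsilon^2$.

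A flat macro wall has $\gamma\ge\epsilon/2$, and its stream function vanishes at $y=\gamma$ for every $\alpha$. The difference of the two modes solves $(\partial_y^2-1)^2f=0$ on $(\gamma,1)$. By equivalence of norms on this four-dimensional space,
$$c\epsilon^2\le|f(\gamma)|\le C\|f\|_{L^2(\delta,1)}\le CE(g_*).\qquad∎$$

### 5.2. A Third-Order Invariant

Fix an $(h,\eta)$-gentle wall. We conjugate the energy by $e_k$ and expand in $k$, as in Bloch wave homogenization [6]. The symbol $\Lambda$ is not smooth, so we freeze its signs. With $\operatorname{sgn}0=0$, define
$$
a_k(u,v)=a_Y(e_ku,e_kv)+(\Lambda_k(D)Xu,Xv),\qquad\Lambda_k(m)=\begin{pmatrix}2\operatorname{sgn}(m)(m+k)^3&(m+k)^2\\(m+k)^2&2\operatorname{sgn}(m)(m+k)\end{pmatrix}.
$$
For $k\in\{1,2\}$ we have $\Lambda_k(m)=\Lambda(m+k)$, with the exceptions
$$\Lambda_k(0)=\Lambda(k)-\Sigma(k),\qquad\Lambda_2(-1)=\Lambda(1)-2\Sigma(1). \tag{5.1}$$

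The form is a polynomial in $k$, say $a_k=a+\sum_{j=1}^4k^ja^{(j)}$, and (3.1) gives
$$|a^{(j)}(u,v)|\le Ch^j\|u\|_a\|v\|_a . \tag{5.2}$$
In particular, $a_1$ and $a_2$ are coercive for small $h$. For a constant vector $f\in\mathbb C^2$, solve $a_k(v_f,v)=(f,Xv)$ for all $v\in V$, and define the Hermitian matrix $S(k)$ by $S(k)f=\langle Xv_f\rangle$.

For real $v$ the function $k\mapsto a_k(v,v)$ is even, so $a^{(1)}(w,w)=0$. The Neumann series, (3.3) and (5.2) now give
$$S_{11}=\mu+O(h^4),\qquad S_{12}=O(h^2),\qquad S_{22}=b+b_2k^2+O(h^4),$$
where
$$\mu=\|w_{(1,0)}\|_a^2,\qquad b=\|w\|_a^2,\qquad b_2=\|a^{(1)}(w,\cdot)\|_*^2-a^{(2)}(w,w),$$
and $\|\cdot\|_*$ is the norm dual to $\|\cdot\|_a$. Writing $S\Sigma=S(k)\Sigma(k)$, we obtain
$$
\log\frac{\det(I-S\Sigma)}{\det(I+S\Sigma)}=-2\operatorname{tr}S\Sigma-\tfrac23\operatorname{tr}(S\Sigma)^3+O(h^5)=-4kb-4k^3J+O(h^4), \tag{5.3}
$$
with
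$$J=b_2+\mu+\tfrac43b^3 .$$
Both $b_2$ and $\mu$ depend at leading order on the shape of the wall. In $J$ this dependence cancels.

**Proposition 5.2.** *Every $(h,\eta)$-gentle wall satisfies*
$$b\le\langle d+\alpha\rangle,\qquad J\ge\tfrac43\langle\alpha^3\rangle-C\sqrt\eta\,h^3 .$$

*Proof.* The first inequality is (3.2) with $\tau=1$. For the second, Section 7.3 constructs a smooth $\tilde\alpha$ with $|\tilde\alpha-\alpha|\le2\eta h$. With $B=d+\tilde\alpha$ and the Hilbert transform $H=-i\operatorname{sgn}(D)$, it proves
$$
\begin{aligned}
b&\ge\langle B\rangle-C\eta h,\\
\mu&\ge\tfrac13\langle B^3-3B\tilde\alpha^2+2\tilde\alpha^3\rangle-C\eta h^3,\\
\|a^{(1)}(w,\cdot)\|_*^2&\ge4\langle B(HB)^2\rangle-C\sqrt\eta\,h^3,\\
a^{(2)}(w,w)&\le\bigl\langle\tfrac23(B^3-\tilde\alpha^3)+B(B^2-\tilde\alpha^2)\bigr\rangle+C\sqrt\eta\,h^3 .
\end{aligned} \tag{5.4}
$$
When we combine these, the terms $B\tilde\alpha^2$ cancel and leave
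$$
J\ge\tfrac43\langle\tilde\alpha^3\rangle+\tfrac43\Bigl(\langle B\rangle^3-\bigl\langle B^3-3B(HB)^2\bigr\rangle\Bigr)-C\sqrt\eta\,h^3 .
$$
The function $B+iHB$ has only nonnegative frequencies, so $\langle(B+iHB)^3\rangle=\langle B\rangle^3$. Taking real parts shows that the large bracket is zero. ∎

### 5.3. Comparing the Two Walls

*Proof of Theorem 2.3(2).* Since $\eta\ge h$, the claim is trivial for large $C$ unless $h$ is small. We may also assume $E\le h^3$.

Fix $k\in\{1,2\}$. Let $\psi^\epsilon$ be the flow of Lemma 5.1 with $(c_-,c_+)=(1,0)$ or $(0,1)$, and write $X^\pm$ for its vectors $X^\pm_k$. By (3.4), $F\psi^\epsilon=2\Sigma(k)X^+e_k$.

Let $\psi$ be the macro flow with the same datum. This datum is bounded, so treating real and imaginary parts separately gives $|\psi-\psi^\epsilon|_\delta\le CE$. By Lemma 3.1,
$$
F\psi=2\Sigma(k)X^+e_k+O(E)\ \text{ in }L^2,\qquad\widehat{X\psi}(k)=X^++X^-+O(E).
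$$
If $k=2$, then also $\widehat{X\psi}(1)=O(E)$. Since $\psi|_Y=w_{F\psi}$, formula (5.1) yields
$$a_k(e_{-k}\psi,v)=\bigl(\Sigma(k)(X^+-X^-)+O(E),\ Xv\bigr)\qquad\text{for all }v\in V,$$
again with the error in $L^2$. Thus $X^++X^-=S\Sigma(X^+-X^-)+O(E)$, that is,
$$(I+S\Sigma)X^-=-(I-S\Sigma)X^++O(E). \tag{5.5}$$

Let $\mathbf X^\pm$ be the matrices whose columns are $X^\pm$ for the two choices of $(c_-,c_+)$. They are bounded, and Lemma 5.1 gives
$$\det\mathbf X^\pm=-\frac{e^{\pm4kh}}{2k}\Bigl(1\mp\frac\lambda4+\frac{\lambda^2}4\Bigr).$$
Hence
$$\log\frac{\det\mathbf X^-}{\det\mathbf X^+}=-8kh+\tfrac12k\epsilon-\tfrac{11}{96}k^3\epsilon^3+O(\epsilon^5).$$
By (5.5), this agrees with (5.3) up to $O(E)$. Using both $k=1$ and $k=2$, we find
$$b=2h-\tfrac18\epsilon+O(E+h^4),\qquad J=\tfrac{11}{384}\epsilon^3+O(E+h^4). \tag{5.6}$$

The crests of the trochoid have height $\epsilon/2$ and spacing $2\pi\epsilon$. So $\Omega_0\subset\Omega_\epsilon$ implies $\gamma\ge\epsilon/2-\pi\eta\epsilon$. The first parts of Proposition 5.2 and (5.6) then give
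$$\langle\alpha\rangle\ge\tfrac38\epsilon-C(\eta\epsilon+E+h^4).$$
The function $s\mapsto s^3$ on $[0,\infty)$ lies above its tangent at $3\epsilon/8$. Therefore
$$\tfrac89\langle\alpha^3\rangle\ge\tfrac{18}{384}\epsilon^3-C(E+\eta h^3).$$
Combining this with the second parts of Proposition 5.2 and (5.6), we obtain
$$\tfrac49\langle\alpha^3\rangle+\tfrac{18}{384}\epsilon^3\le\tfrac{11}{384}\epsilon^3+C\bigl(E+\sqrt\eta\,h^3\bigr).$$
This is the claimed bound. ∎

## 6. Discussion and Outlook

The model error in [15] depends strongly on the choice of the smooth wall. A flat wall leaves an error of order at least $\epsilon^2$ in the worst case. A fixed ripple lowers the error to $O(\epsilon^3)$ for all rough walls, and gentle sequential models of thickness $O(\epsilon)$ cannot do better. When the slip may depend on the flow, the macro problem imposes no algebraic limit for a fixed datum with nontrivial shear. The tolerance for micro solver errors is therefore a property of the chosen macro wall and coupling, and not of Navier slip itself.

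These results have several limitations. They concern linear flow in a two-dimensional channel. Nothing is claimed close to the wall, where the ripple creates a boundary layer of its own. The constant $A$ is not optimized, so the gain is asymptotic. Theorem 2.2(1) calibrates against one representor on the whole wall layer, and Theorem 2.2(2) calibrates against low modes of the true flow. We do not claim that the HMM iteration of [5, 15] finds these slip functions.

A natural next step is a compression operator that returns the local flux $\kappa$ along with the local velocity $\beta$. The flux is one more linear functional of the micro solution, so it would fit the learned precomputation of [15]. It also remains open whether a sequential model can beat $\epsilon^3$ when its wall may cut through the roughness, since our lower bound uses the inclusion $\Omega_0\subset\Omega_\epsilon$.

## 7. Appendix

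### 7.1. Estimates above the Layer

We prove Lemma 3.1. Let $L=1-2h\in[1/2,1]$ and $m\ne0$. Parametrize $\phi_m^-$ by its Cauchy data at $y=2h$, and $\phi_m^+$ by its Cauchy data at $y=1$. At distance $s$ from its own end of the interval, each has Cauchy data at most $Cm^2e^{-|m|s}$ times these parameters.

The map from the four parameters to the Cauchy data of $\phi_m$ at both ends is therefore $I+O(m^2e^{-L|m|})$. It is invertible for every $m$, by uniqueness for the clamped problem. Its inverse is thus bounded uniformly in $m$ and $L$. The data at $y=1$ are bounded by $|\hat g(m)|$, so (3.4) gives
$$|\widehat{F\psi}(m)|\le C(1+|m|)^5e^{-L|m|}\bigl(|\hat g(m)|+|\widehat{X\psi}(m)|\bigr).$$
This also holds for $m=0$, because $\phi_0'$ is affine. Hence $\|W^{-1}F\psi\|\le C\|g\|+Ch\|F\psi\|$, and the last term can be absorbed. The same computation for the flat wall, with $h=0$ and $X\psi=0$, gives $|\hat\tau_g(m)|\le Ce^{-|m|/2}\|g\|$.

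Now let $\phi_m$ denote the modes of $\theta$. For $m\neq0$ their Cauchy data vanish at $y=1$, so the data of $\phi_m^+$ there are the negatives of those of $\phi_m^-$. It follows that
$$|\phi_m(y)|+|\phi_m'(y)|\le Cm^4e^{-|m|(y-2h)}|\widehat{X\theta}(m)| .$$
Since $\delta-2h\ge2\sigma$, these modes satisfy the second inequality of the lemma.

Conversely, rescaling $y$ by $|m|$ shows that the Cauchy data of $\phi_m^\pm$ at $y=\delta$ are bounded by a fixed power of $|m|$ times $C\|\phi_m\|_{L^2(\delta,1)}$. From $y=\delta$ down to $y=2h$, the growing part gains a factor $Cm^2e^{-2\sigma|m|}$. By (3.4), this bounds the nonzero modes of $F\theta$. For $m=1,2$ the decaying part changes by a bounded factor, which bounds $\widehat{X\theta}(m)$.

Finally, $\phi_0'$ is affine and vanishes at $y=1$. So $|\phi_0''|$, $|\phi_0'(2h)|$ and $\|\phi_0'\|_{L^2(\delta,1)}$ are comparable, which settles the mode $m=0$ in both inequalities. ∎

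### 7.2. Commutator Estimates

We prove Lemma 3.2. Define
$$T_k(u,v)=a(e_ku,v)-a(u,e_{-k}v).$$
The wall integrals cancel, because $u$ and $v$ vanish on the wall. In the area integrals, the products of two second derivatives cancel. The contribution of $\Lambda$ is
$$\sum_m[\Lambda(m+k)-\Lambda(m)]\,\widehat{Xu}(m)\cdot\overline{\widehat{Xv}(m+k)} .$$
The entries $(1,1)$, $(1,2)$ and $(2,2)$ of this matrix are bounded by $C(1+|k|)^2$ times, respectively,
$$(1+|m|)(1+|m+k|),\qquad1+\min(|m|,|m+k|),\qquad1 .$$
By (3.1), we conclude that
$$|T_k(u,v)|\le C(1+|k|)^2h\,\|u\|_a\|v\|_a . \tag{7.1}$$

Write $w_k=w_{(0,e_k)}$. Since $a(w,e_{-k}v)=a(w_k,v)$, we have $a(e_kw-w_k,v)=T_k(w,v)$. With $\|w\|_a\le Ch^{1/2}$, this proves (3.5). Applying $X_1$ and using (3.1) proves (3.6).

Next, (3.5) and (7.1) give
$$(G_{22}e_k,e_l)=a(w_k,w_l)=a(e_kw,w_l)-T_k(w,w_l)=\hat\beta(l-k)-T_k(w,e_lw)+O(K^4h^3).$$
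The area integrand of $T_k(w,e_lw)$ is
$$\nabla^2(e_kw):\nabla^2(e_{-l}w)-\nabla^2w:\nabla^2(e_{k-l}w).$$
Here the products of $\nabla^2w$ with $\nabla^2w$ cancel, and so do those of $\nabla^2w$ with $\nabla w$. The rest is at most $CK^4(|\nabla w|^2+|w||\nabla^2w|+|w|^2)$. By (3.1), its integral is $O(K^4h^3)$.

For the contribution of $\Lambda$, we use $a(u,v)=a(\bar v,\bar u)$, which holds for each part of $a$ separately. Since $w$ is real, this contribution equals
$$
\frac12\sum_m\bigl[\Lambda(m+k)+\Lambda(m-l)-\Lambda(m)-\Lambda(m+k-l)\bigr]\widehat{Xw}(m)\cdot\overline{\widehat{Xw}(m+k-l)} .
$$
The bracket is a second difference. Its $(1,1)$ entry is $O(K^3(1+|m|))$, and its off-diagonal entries are $O(K^2)$. These entries contribute $O(K^3h^3)$, because $\|\kappa\|\le Ch^2$ and $\|D\kappa\|+\|\beta\|\le Ch$. The $(2,2)$ entry gives the sum in (3.7). ∎

### 7.3. Trial Functions on a Gentle Wall

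We prove Lemma 4.1 and (5.4). Let $\tilde\alpha$ be the mollification of $(\alpha-\eta h)_+$ with a standard mollifier supported in $[-h,h]$. Then
$$0\le\tilde\alpha\le\alpha\le\tilde\alpha+2\eta h,\qquad|\tilde\alpha'|\le\eta,\qquad h|\tilde\alpha''|\le C\eta .$$
Put $B=d+\tilde\alpha$, $s=y-\gamma(x)$ and $U=\frac12s^2+\tilde\alpha s\in V$. Then $U_{yy}=1$ and
$$XU=\bigl(\tfrac12d^2+\tilde\alpha d,\ B\bigr)=\bigl(\tfrac12(B^2-\tilde\alpha^2),\ B\bigr).$$
On $\overline Y$ we have
$$|U|\le Ch^2,\qquad|U_y|\le Ch,\qquad|U_x|\le C\eta h,\qquad|U_{xx}|+|U_{xy}|\le C\eta . \tag{7.2}$$

Call $f\in H^2(\mathbb T)$ *slow of size $\omega$* if $\|f\|+(h/\eta)\|f'\|+(h^2/\eta)\|f''\|\le C\omega$. For such $f$ and $v=fU$, the bounds (7.2) give
$$
h^{-1}\|v_x\|_{L^2(Y)}+\|v_{xx}\|_{L^2(Y)}+\|v_{xy}\|_{L^2(Y)}\le C\eta\,\omega h^{1/2}. \tag{7.3}
$$
They also show that $X_1v$ and $X_2v$ are slow of sizes $\omega h^2$ and $\omega h$. Hence
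$$(\Lambda(D)Xv,Xv)\le2\|DX_1v\|\|D^2X_1v\|+2\|DX_1v\|\|DX_2v\|+2\|X_2v\|\|DX_2v\|\le C\eta\,\omega^2h .$$
The wall integral equals $\langle|f|^2\tilde\alpha^2(1+\gamma'^2)^{3/2}/\alpha\rangle$, which is at most $(1+C\eta)\langle|f|^2\tilde\alpha\rangle$. Altogether,
$$\|fU\|_a^2\le\langle B|f|^2\rangle+C\eta\,\omega^2h . \tag{7.4}$$

**The representor $w$.** We have $a(w,U)=\langle B\rangle$, and $b\le\langle d+\alpha\rangle$ by (3.2). So (7.4) with $f=1$ gives
$$0\le\|w-U\|_a^2\le b-\langle B\rangle+C\eta h\le C\eta h . \tag{7.5}$$
This proves the first line of (5.4). With (3.1), it also proves Lemma 4.1.

**The coefficient $\mu$.** Let $Q=d\,U-s^3/6\in V$. Then $Q_{yy}=d-s$, and $Q_y=\tilde\alpha d$ on the wall. Moreover,
$$X_1Q=\tfrac13d^3+\tilde\alpha d^2=\tfrac13(B^3-3B\tilde\alpha^2+2\tilde\alpha^3).$$
The function $Q/h$ satisfies (7.2), so the argument for (7.4) gives $\|Q\|_a^2\le\langle X_1Q\rangle+C\eta h^3$. The second line of (5.4) follows from $\mu\ge2\langle X_1Q\rangle-\|Q\|_a^2$.

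In the last two lines of (5.4), we may replace $w$ by $U$. By (5.2) and (7.5), this costs $O(\sqrt\eta\,h^3)$.

**The form $a^{(1)}$.** Expanding $a_k$ gives
$$
a^{(1)}(u,v)=2i\int_Y(u_x\bar v_{xx}-u_{xx}\bar v_x+u_y\bar v_{xy}-u_{xy}\bar v_y)+\left(\begin{pmatrix}6D|D|&2D\\2D&2\operatorname{sgn}D\end{pmatrix}Xu,\ Xv\right).
$$
Take $u=U$ and $v=fU$ with $f=2\operatorname{sgn}(D)B=2iHB$, which is slow of size $h$. By (7.2), (7.3) and the slowness of the traces, all terms are $O(\eta h^3)$ except the one with $\operatorname{sgn}D$. That term equals $(f,fB)=\langle B|f|^2\rangle$. By (7.4),
$$\|a^{(1)}(U,\cdot)\|_*^2\ge2\operatorname{Re}a^{(1)}(U,fU)-\|fU\|_a^2\ge4\langle B(HB)^2\rangle-C\eta h^3 .$$

**The form $a^{(2)}$.** The same expansion gives
$$a^{(2)}(U,U)=\int_Y(4U_x^2-2UU_{xx}+2U_y^2)+6(|D|X_1U,X_1U)+2\langle X_1U\,X_2U\rangle .$$
By (7.2), the terms containing an $x$-derivative or $|D|$ are $O(\eta h^3)$. The other two equal $\frac23\langle B^3-\tilde\alpha^3\rangle$ and $\langle B(B^2-\tilde\alpha^2)\rangle$. This completes the proof of (5.4). ∎

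### 7.4. Formula for the Trochoid Flows

We prove Lemma 5.1. We first measure lengths in units of $\epsilon$, so that the wave number is $\lambda\in(0,1/2]$. Put
$$z=x+iy=\zeta+\tfrac i2q,\qquad q=e^{i\zeta}.$$
The derivative $\mathrm dz/\mathrm d\zeta=1-q/2$ has positive real part for $\operatorname{Im}\zeta>-\log2$, so the map is univalent there. It sends the real axis to the trochoid, and the upper half-plane to the region above it.

For holomorphic $f_\pm$ and $r_\pm$, the function
$$\psi=y\bigl(f_-(z)+f_+(\bar z)\bigr)+r_-(z)+r_+(\bar z)$$
is biharmonic. Its gradient vanishes on the wall if, on the wall,
$$r_-'=\tfrac i2(f_-+f_+)-yf_-',\qquad r_+'=-\tfrac i2(f_-+f_+)-yf_+' . \tag{7.6}$$
Choose
$$f_-=e^{i\lambda\zeta}\bigl(c_--\tfrac\lambda2c_+q\bigr),\qquad f_+=e^{i\lambda\bar\zeta}\bigl(c_++\tfrac\lambda2c_-\bar q\bigr).$$
Then
$$
(1-\tfrac q2)f_-'=i\lambda e^{i\lambda\zeta}\bigl(c_--\tfrac{\lambda+1}2c_+q\bigr),\qquad(1-\tfrac{\bar q}2)f_+'=i\lambda e^{i\lambda\bar\zeta}\bigl(c_++\tfrac{\lambda-1}2c_-\bar q\bigr).
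$$

On the wall, $\zeta$ is real, $\bar q=1/q$ and $y=(q+\bar q)/4$. Multiply the first equation of (7.6) by $1-q/2$. The coefficient of $1/q$ cancels, so the equation prescribes $\mathrm dr_-/\mathrm d\zeta$ as $e^{i\lambda\zeta}$ times a polynomial in $q$. In the same way, the second equation prescribes $\mathrm dr_+/\mathrm d\bar\zeta$ as $e^{i\lambda\bar\zeta}$ times a polynomial in $\bar q$. The constant terms of these two polynomials are
$$
\tfrac i2\Bigl[\bigl(1-\tfrac\lambda4\bigr)c_-+\bigl(1+\tfrac\lambda4+\tfrac{\lambda^2}4\bigr)c_+\Bigr]\quad\text{and}\quad-\tfrac i2\Bigl[\bigl(1-\tfrac\lambda4+\tfrac{\lambda^2}4\bigr)c_-+\bigl(1+\tfrac\lambda4\bigr)c_+\Bigr].
$$

Define $r_\pm$ by integrating term by term. This is possible because $\lambda\notin\mathbb Z$, and it divides the constant terms by $i\lambda$. Now $\nabla\psi=0$ on the wall, so $\psi$ is constant there. The constant is zero, because $\psi(x+2\pi,y)=e^{2\pi i\lambda}\psi(x,y)$.

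Since $e^{i\lambda(\zeta-z)}=e^{\lambda q/2}$, the functions $e^{-i\lambda z}f_-$ and $\lambda e^{-i\lambda z}r_-$ are holomorphic, $2\pi$-periodic and bounded uniformly in $\lambda$ on $y>1/2$. They are therefore power series in $e^{iz}$, and their constant terms are their values at $q=0$. Likewise, $e^{-i\lambda\bar z}f_+$ and $\lambda e^{-i\lambda\bar z}r_+$ are uniformly bounded power series in $e^{-i\bar z}$.

Finally, pass to $\epsilon\psi(x/\epsilon,y/\epsilon)$ with $\lambda=\epsilon k$. The constant terms give the profile $\phi$ of the lemma. The other terms are decaying modes with frequencies $k+j/\epsilon$, $j\neq0$. By the Schwarz lemma and Cauchy's estimates, their sum and its first two derivatives are $O(e^{-c/\epsilon})$ on $y=1$. The frequency zero does not occur, so the pressure is periodic. ∎
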